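# When Is Distribution-Free Shrinkage of the Global Minimum Variance Portfolio Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinkage estimator of the global minimum variance (GMV) portfolio proposed by Bodnar, Parolya and Schmid has a limiting loss that does not depend on the law of the independent components driving the returns. We ask whether an investor who knows this law can do better when $p/n\to c\in(0,1)$, and we find a phase transition. If the law has finite entropy and $c$ exceeds twice its squared Stein discrepancy, the shrinkage estimator is asymptotically minimax among all estimators. For every symmetric non-normal law it is strictly dominated when $c$ is small. If the tail index lies between two and four, it keeps its limiting loss but is strictly dominated for every $c$. In particular, it is optimal for Student components with five degrees of freedom whenever $c\ge1/2$, and never optimal with three. The optimality proof rests on an entropy theorem for randomly rotated matrices, which allows polynomial tails.

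## 1 Introduction

For $p$ assets with covariance matrix $\Sigma$, the fully invested portfolio of smallest variance (Markowitz (1952)) is
$$w_{GMV}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1'\Sigma^{-1}\mathbf 1}.$$
Suppose that $\Sigma$ is replaced by the sample covariance matrix of $n$ observations and that $p/n\to c\in(0,1)$. The out-of-sample variance is then inflated by the factor $1/(1-c)$.

Frahm and Memmel (2010) reduced this loss for normal returns by shrinking the weights towards a target. Bodnar, Parolya and Schmid (2018), abbreviated BPS below, sought a rule that is both optimal and distribution-free. For returns generated by independent components with $4+\varepsilon$ moments, they found the best shrinkage intensity and estimated it consistently. Dynamic and regularized versions are due to Bodnar, Parolya and Thorsén (2021, 2022).

In these papers, optimality refers to a prescribed family of estimators. Broader results are known for linear regression, to which the GMV problem reduces (Kempf and Memmel (2006)). Dicker (2013) proved the optimality of scalar shrinkage among equivariant rules for normal data. Mourtada (2022) found the unrestricted minimax risk, for which normal noise is least favourable. Neither result determines what is achievable at a given non-normal law.

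At such a law the sample covariance matrix is no longer sufficient. The components can be recovered once $n/p$ is large (Auddy and Yuan (2023)), and their shape carries further information on $\Sigma$. A distribution-free rule might therefore always be wasteful.

We show that it wastes nothing above an explicit value of $c$, whereas it is inefficient for small $c$. We also show that the fourth moment matters in an unexpected way. On the basis of simulations with three degrees of freedom, BPS conjectured that their moment condition can be weakened. For symmetric laws this is true of the limiting loss. Optimality, however, fails at every $c$ when the tail index is below four.

Our main tool concerns the entropy of a Gram matrix of i.i.d. variables. Bubeck and Ganguly (2018) proved an entropic limit theorem for such matrices with log-concave entries, when one dimension exceeds roughly the cube of the other. For proportional dimensions, a related universality was conjectured in matrix denoising by Semerjian (2024) and Barbier et al. (2024).

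Section 2 states the results, Section 3 applies them to common distributions, and Section 4 concludes. All proofs are in the appendix (Section 5).

## 2 Optimality of the shrinkage estimator

We observe the $p\times n$ matrix of returns
$$Y=\mu\mathbf 1'+AX,\qquad \Sigma=AA',\qquad p/n\to c\in(0,1),$$
under two assumptions.

**(A1)** The vector $\mu$ and the invertible matrix $A$ are unknown and nonrandom.

**(A2)** The entries of $X$ are i.i.d. with a symmetric law $\nu$ of unit variance.

Thus $A$ may be any square root of $\Sigma$, and its spectrum is unrestricted. The relative loss of a portfolio $w$ with $\mathbf 1'w=1$ is
$$L(w)=w'\Sigma w\cdot\mathbf 1'\Sigma^{-1}\mathbf 1-1 .$$

Fix a target portfolio $b$ and put $R_b=L(b)$. Let $\tilde Y$ be $Y$ with its row means removed, $S=\tilde Y\tilde Y'/n$, and $\hat w_S=S^{-1}\mathbf 1/\mathbf 1'S^{-1}\mathbf 1$. The BPS estimator is
$$\hat w_{Sh}=\hat\alpha\hat w_S+(1-\hat\alpha)b,\qquad \hat\alpha=\frac{(1-p/n)\hat R}{p/n+(1-p/n)\hat R},$$
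where $\hat R=(1-p/n)\,b'Sb\;\mathbf 1'S^{-1}\mathbf 1-1$. An estimator is set equal to $b$ when its formula is undefined. For $R\in[0,\infty]$ define
$$\alpha(R)=\frac{(1-c)R}{c+(1-c)R},\qquad \ell(c,R)=\frac{cR}{c+(1-c)R}=\frac{c}{1-c}\,\alpha(R).$$

The following auxiliary result extends the limit found by BPS to symmetric laws with only two moments.

**Proposition 2.1.** *Assume (A1)–(A2). If $R_b\to R\in[0,\infty]$, then $L(\hat w_{Sh})\to\ell(c,R)$ in probability.*

As a benchmark we use
$$r^-_\nu(c,R)=\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\hat w}\ \sup_{\mu,A:\,R_b\le R}E\min\{L(\hat w),K\},$$
and $r_\nu^+(c,R)$, defined with $\limsup$. The infimum runs over all measurable portfolio rules, which may depend on $\nu$ and $R$. A lower bound for $r^-_\nu$ also bounds the untruncated expected loss.

### 2.1 Case of large $c$

A Stein kernel of $\nu$ is a function $\tau$ with $E[xf(x)]=E[\tau(x)f'(x)]$ for $x\sim\nu$ and all smooth compactly supported $f$. The squared Stein discrepancy (see Ledoux, Nourdin and Peccati (2015)) is
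$$\Delta^2(\nu)=E(\tau(x)-1)^2 .$$
It is infinite if no square integrable kernel exists, and zero only for the normal law. Write $KL$ for relative entropy, and consider the following condition.

**(S)** Either $KL(\nu\,\|\,N(0,1))<\infty$ and $c>2\Delta^2(\nu)$, or $\nu$ is the standardized $t_5$ law and $c\ge1/2$.

**Theorem 2.1.** *Assume (A1), (A2) and (S). Then, for every $R\in(0,\infty]$,*
$$r_\nu^-(c,R)=r_\nu^+(c,R)=\frac{cR}{c+(1-c)R},$$
*and $\hat w_{Sh}$ attains this value.*

A single estimator, which uses neither $\nu$ nor $R$, is therefore minimax at each of these laws separately. The lower bound does not use symmetry and remains valid when $\mu$ is known. Its main ingredient is the next theorem.

**Theorem 2.2.** *Let $\nu$ have mean zero and unit variance, let $p/n\to c\in(0,\infty)$, and assume (S). Let $O$ be an independent Haar orthogonal $p\times p$ matrix, and let $G$ be a $p\times n$ standard normal matrix. Then*
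$$KL(OX\,\|\,G)=o(n^2).$$

The left side also equals the relative entropy of $X'X$ with respect to the Wishart matrix $G'G$. Without the rotation, the relative entropy is $np\,KL(\nu\,\|\,N(0,1))$.

### 2.2 Case of small $c$ or heavy tails

Let $d_W(\nu)$ be the Wasserstein-1 distance between $\nu$ and $N(0,1)$.

**Theorem 2.3.** *There is an absolute constant $C_0$ with the following property. Assume (A1)–(A2) and one of the conditions*

*(a) $c<d_W^2(\nu)/C_0$;*

*(b) $\nu(|x|>M)=M^{-k+o(1)}$ as $M\to\infty$ for some $k\in(2,4)$, with $c\in(0,1)$ arbitrary.*

*Then there are $\delta>0$ and estimators $\tilde w$ such that, for every $K$ and every parameter sequence with $R_b\to R\in[0,\infty]$,*
$$\limsup_{n\to\infty}E\min\{L(\tilde w),K\}\le\ell(c,R)-\delta\,\alpha(R)^2 .$$
*In particular, $r^+_\nu(c,R)<\ell(c,R)$ for all $R\in(0,\infty]$.*

The improvement holds for every $A$, including the symmetric root $\Sigma^{1/2}$, unless the target is already asymptotically optimal.

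## 3 Examples

The standardized $t_k$, Laplace and uniform laws have the Stein kernels $(x^2+k-2)/(k-1)$, $|x|/\sqrt2+1/2$ and $(3-x^2)/2$. Theorems 2.1 and 2.3 give the following table.

| Law | $\hat w_{Sh}$ is minimax for | $\hat w_{Sh}$ is dominated for |
|---|---|---|
| normal | all $c$ | – |
| $t_k$, $k>5$ | $c>4/((k-1)(k-4))$ | small $c$ |
| $t_5$ | $c\ge1/2$ | small $c$ |
| $t_k$, $2<k<4$ | no $c$ | all $c$ |
| Laplace | $c>1/2$ | small $c$ |
| uniform | $c>2/5$ | small $c$ |

The $t_5$ entry includes the ratios $0.5$ and $0.9$ used in the simulations of BPS.

Near the normal law the two thresholds have the same order. Let $\nu$ have density $1+\epsilon f$ with respect to $N(0,1)$, where $f\ne0$ is even, smooth, compactly supported and orthogonal to $1$ and $x^2$. Then $d_W(\nu)$ is a positive multiple of $\epsilon$, and $\Delta(\nu)=O(\epsilon)$. Hence optimality is lost at $c\asymp\epsilon^2$.

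## 4 Summary

Distribution-free shrinkage is optimal among all estimators when the number of assets per observation is large relative to the non-normality of the components. It is not optimal when that number is small, or when the tail index is below four.

We have not located the transition exactly or shown that it is unique. The lower bound uses the unknown orientation of $A$ and is not claimed for the submodel of symmetric roots. The estimators of Theorem 2.3 involve an exhaustive search, and we do not know whether the gain is attainable in polynomial time.

## 5 Appendix

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the norm of $L^2(\nu)$. Constants $C$ may change from line to line.

Let $F_c$ be the Marčenko–Pastur law, and let $\underline F_c$ be its mixture, with weight $c$, with an atom at zero. The $F_c$-integrals of $\lambda^{-1}$, $\lambda^{-2}$ and $(\lambda-1)^2$ are $(1-c)^{-1}$, $(1-c)^{-3}$ and $c$. We use three known facts.

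**(F1)** For i.i.d. entries of mean zero and unit variance, the spectral distribution of $XX'/n$ tends to $F_c$. Its smallest eigenvalue tends to $(1-\sqrt c)^2$ (Tikhomirov (2015)).

**(F2)** If the entries are also bounded, $P(\|X\|^2>5n)$ is exponentially small. Moreover, for every polynomial $q$, the largest absolute entry of $q(XX'/n)-(\int q\,dF_c)I$ tends to zero with all moments. The same holds for $X'X/n$ and $\underline F_c$ (see Bloemendal et al. (2014)).

**(F3)** If $\sigma\mapsto f(\sigma^2)$ is Lipschitz, then $M\mapsto f(MM')$ and $M\mapsto f(M'M)$ are Lipschitz in the Frobenius norm, uniformly in the dimensions.

Under (A2), let $x^\circ$ be $x1_{\{|x|\le T\}}$ rescaled to unit variance, and let $X^\circ$ be the corresponding matrix. Then $e_T=\|x-x^\circ\|_2\to0$ as $T\to\infty$. The row-centered matrix $\tilde X$ satisfies
$$E|\tilde X-X^\circ|^2\le (e_T^2+o(1))\,np.\tag{5.1}$$

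### Proof of Proposition 2.1

Put $W=\tilde X\tilde X'/n$, so that $S=AWA'$. If $P$ projects onto the row space of $X$, then $W\succeq(1-\mathbf 1'P\mathbf 1/n)XX'/n$. Random sign changes of the columns give $E(\mathbf 1'P\mathbf 1-\operatorname{tr}P)^2\le2n$. By (F1), the event
$$\mathcal E=\{W\succeq\lambda_0I\},\qquad\lambda_0=(1-c)(1-\sqrt c)^2/2,$$
has probability tending to one.

Let $f(\lambda)=\max(\lambda,\lambda_0)^{-j}$ with $j\in\{1,2\}$. The matrix $f(W)$ is bounded, and its law is invariant under conjugation by signed permutations. For nonrandom unit vectors $u,v$, the off-diagonal part of $u'f(W)v$ therefore has second moment $O(1/p)$. By exchangeability, (F2), (F3) and (5.1), each diagonal entry tends to $\int f\,dF_c$ in $L^2$. Hence
$$u'W^{-1}v=\frac{u'v}{1-c}+o_P(1),\qquad u'W^{-2}v=\frac{u'v}{(1-c)^3}+o_P(1).\tag{5.2}$$
Also $v'Wv\to1$ in probability, because the squares of unit linear forms in i.i.d. variables are uniformly integrable.

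Now put $u=A^{-1}\mathbf 1/|A^{-1}\mathbf 1|$ and represent a portfolio $w$ by $\omega=|A^{-1}\mathbf 1|A'w$. Then $u'\omega=1$ and $L(w)=|\omega-u|^2$. The portfolios $\hat w_S$ and $b$ become
$$\omega_S=\frac{W^{-1}u}{u'W^{-1}u},\qquad \omega_b=u+\rho,\qquad \rho\perp u,\quad|\rho|^2=R_b .$$
The limits above give $(1+\hat R)/(1+R_b)\to1$, and hence $(1-\hat\alpha)/(1-\alpha(R_b))\to1$, in probability. The vector $(1-\alpha(R_b))\rho$ is bounded. By (5.2),
$$L(\hat w_{Sh})=\alpha(R_b)^2\frac c{1-c}+(1-\alpha(R_b))^2R_b+o_P(1)=\ell(c,R)+o_P(1).\qquad\square$$

### Proof of Theorem 2.2

Call $\nu$ *regular* if it has a smooth positive density $\varrho$ and the functions $x^2$, $s=\varrho'/\varrho$ and $xs$ belong to $L^2(\nu)$. Assume this until the last step, and put
$$\psi=x+s,\qquad\partial^*g=-g'-sg .$$
Let $\mathcal G$ be the set of smooth centered $g$ with $g,\partial^*g\in L^2(\nu)$. Let $\mathcal G_0\subset\mathcal G$ consist of those functions that are constant outside a compact set. Cutting off and recentering approximates any $g\in\mathcal G$ by $g_K\in\mathcal G_0$, with $g_K\to g$ and $\partial^*g_K\to\partial^*g$ in $L^2(\nu)$.

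The relative score of $OX$ is a conditional expectation of $O\psi(X)$, where $\psi$ acts entrywise. We integrate by parts along rotations to replace $\psi(X)$ by matrices of ever smaller norm. The bookkeeping uses graph matrices, as in Ahn, Medarametla and Potechin (2016).

A *diagram* $H$ is a finite simple bipartite graph on row and column vertices, with one root of each type. Only the roots may be isolated, and each edge $e$ carries a centered label $h_e\in L^2(\nu)$. If $H$ has $k$ non-root vertices, set
$$[H]_{it}=p^{-k/2}\sum_\phi\prod_eh_e(X_{\phi(e)}).$$
The sum is over injective assignments of row and column indices that send the roots to $(i,t)$. We extend this notation linearly.

Since the labels are centered, two products are orthogonal unless they use the same entries of $X$. Thus, if $H$ has $k'$ non-root column vertices,
$$\langle H,H'\rangle:=\lim E[H]_{it}[H']_{it}=c^{-k'}\sum_\sigma\prod_e\langle h_e,h'_{\sigma(e)}\rangle,\tag{5.3}$$
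where $\sigma$ runs over the isomorphisms $H\to H'$ that preserve types and roots. Write $\|H\|_2^2=\langle H,H\rangle$.

Call a map $M$ of $p\times n$ matrices *equivariant* if $M(QX)=QM(X)$ for all orthogonal $Q$. Define the seminorm
$$N(H)=\limsup_{n\to\infty}\ \sup_M\frac{|E\operatorname{tr}(M(X)'[H])|}{np}\le\|H\|_2 ,$$
where $M$ is equivariant and $E|M(X)|^2\le np$.

A *block* is a diagram that contains the edge joining its roots and is either that edge alone or 2-connected. We identify a label with the corresponding one-edge block. For blocks $H$ and $\Gamma$, let $H[e\leftarrow\Gamma]$ be the block obtained by substituting $\Gamma$ for the edge $e$.

The *arm* $\mathcal A(\Gamma)$ is a difference of two diagrams. Both are built on a path of three edges from the row root to the column root. The successive edges carry $(\Gamma,x,x)$ in the first diagram and $(x,\Gamma,x)$ in the second. Finally, $h\mathcal A(\Gamma)^l$ denotes a root edge labelled $h$ with $l$ arms attached in parallel.

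**Lemma 5.1.** *For every block $H$, every edge $e$ of $H$ and every $g\in\mathcal G$,*
$$N\big(H[e\leftarrow\partial^*g]-H[e\leftarrow g\mathcal A(\psi)]\big)=0 .$$

**Proof.** By (5.3) and approximation, we may assume that $g$ and the other labels of $H$ lie in $\mathcal G_0$. Label $e$ by $g$. Fix an assignment $\phi$ that sends the roots to $(i_0,t_0)$ and $e$ to $(i,t)$. For an unused row index $j$, put
$$F=X_{jt}\prod_{e'}h_{e'}(X_{\phi(e')}).$$

Rotations of the rows $i$ and $j$ preserve Lebesgue measure. The derivative of $M_{i_0t_0}F\prod\varrho(X_{kl})$ along these rotations is integrable, so its integral is zero. By equivariance, this says that
$$E\Big[M_{i_0t_0}\sum_{u=1}^n(X_{iu}\partial^*_{ju}-X_{ju}\partial^*_{iu})F\Big]+1_{\{i=i_0\}}E[M_{jt_0}F]=0,\tag{5.4}$$
where $\partial^*_{iu}$ acts on the variable $X_{iu}$. There are three kinds of index $u$.

1. If $u$ is unused by $\phi$, the summand is $F\,[\psi(X_{iu})X_{ju}-X_{iu}\psi(X_{ju})]$.

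2. If $u=t$, the factor $g(X_{it})X_{jt}$ of $F$ is replaced by
$$-\partial^*g(X_{it})-\partial^*g(X_{it})(X_{jt}^2-1)+X_{it}g(X_{it})\,(\partial^*x)(X_{jt}).$$

3. If $u\ne t$ is used, let $h$ be the label at $(i,u)$, with $h=1$ if there is no such edge. The factor $h(X_{iu})$ is replaced by $-X_{iu}h(X_{iu})s(X_{ju})-\partial^*h(X_{iu})X_{ju}$.

Sum (5.4) over $i_0,t_0,\phi,j$ with weight $p^{-k/2-1}$. Kind 1 gives $H[e\leftarrow g\mathcal A(\psi)]$. The first term of kind 2 gives $-(1+O(1/p))H[e\leftarrow\partial^*g]$.

In every other term of kinds 2 and 3, the new vertex $j$ is joined to $u$ by a centered label. Split the label at $(i,u)$ into its mean and a centered part. The mean deletes that edge, but no non-root vertex becomes isolated: $u$ is adjacent to $j$, and the non-root vertices of a block have degree at least two. These terms have one new vertex and an extra weight $1/p$. Each is therefore $p^{-1/2}$ times a fixed combination of diagrams.

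The same is true of the last term of (5.4), once $j$ is regarded as the row root. By (5.3), all these terms are negligible. $\square$

**Lemma 5.2.** *For $\kappa>0$, let*
$$\mathcal F(\kappa)=\inf_{g_1,g_2\in\mathcal G}\big\{\|\psi-\partial^*g_1\|_2^2+\kappa\|g_1-\partial^*g_2\|_2^2+2\kappa^2\|g_2\|_2^2\big\}.$$
*If $\mathcal F(\kappa)<c\kappa/2$ for all $\kappa>0$, then the Fisher information $I(OX)$ of $OX$ relative to $G$ is $o(n^2)$.*

**Proof.** Say that a linear combination $\Gamma$ of blocks *represents* $\psi$ if $N(H[e\leftarrow\psi]-H[e\leftarrow\Gamma])=0$ for all blocks $H$ and edges $e$. The edge $\psi$ represents itself. If $\Gamma$ represents $\psi$, then so does
$$\Gamma_1=(\psi-\partial^*g_1)+(g_1-\partial^*g_2)\mathcal A(\Gamma)+g_2\mathcal A(\Gamma)^2 .$$
To see this, apply Lemma 5.1 first to $\partial^*g_1$ and then to $\partial^*g_2$. Then replace the label $\psi$ in each arm by $\Gamma$, one at a time.

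We compute $\|\Gamma_1\|_2$ from (5.3). The arms are the connected components left after the roots are deleted, so an isomorphism permutes them. Within an arm, the inner row vertex of the path is the only neighbour of the column root. The inner column vertex is the only common neighbour of that vertex and the row root.

An isomorphism of arms therefore preserves the path. By 2-connectedness, it also preserves the part attached to each edge of the path. It follows that
$$\|\mathcal A(\Gamma)\|_2^2=\frac2c\big(\|\Gamma\|_2^2-\langle\Gamma,x\rangle^2\big),\qquad\|h\mathcal A(\Gamma)^l\|_2^2=l!\,\|h\|_2^2\,\|\mathcal A(\Gamma)\|_2^{2l},$$
and that terms with different $l$ are orthogonal.

Let $r$ be the infimum of $\|\Gamma\|_2^2$ over all representations of $\psi$. If $r>0$, these formulas give $r\le\mathcal F(2r/c)<r$. Hence $r=0$, and so $N(\psi)=0$.

The likelihood ratio of $OX$ to $G$ is smooth, positive and rotation invariant. The gradient $M$ of its logarithm is therefore equivariant, and $M(OX)=E[O\psi(X)\mid OX]$. Consequently,
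$$I(OX)=E|M(X)|^2=E\operatorname{tr}(M(X)'\psi(X))\le o(1)\sqrt{np\,I(OX)}.\qquad\square$$

*The $t_5$ law.* Here $s=-6x/(3+x^2)$ and $\nu$ is regular. Let $g=(x^2-1)/4$ and $f=x\sqrt{3+x^2}$. Then $\partial^*g=\psi$ and $\partial^*f=(4x^2-3)/\sqrt{3+x^2}$. The substitution $x=\sqrt3\tan\theta$ gives
$$\|\psi\|_2^2=\tfrac14,\quad\|g\|_2^2=\tfrac12,\quad\|f\|_2^2=12,\quad\|\partial^*f\|_2^2=\tfrac{13}2,\quad\langle g,\partial^*f\rangle^2=\tfrac{64}{3\pi^2}>2.15 .$$
Optimizing over multiples $g_1$ of $g$ and $g_2$ of $f$ yields
$$\mathcal F(\kappa)\le\frac{\kappa m}{1+4\kappa m},\qquad m=\frac12-\frac{2.15}{6.5+24\kappa}>0 .$$
This bound is below $\kappa/4$ exactly when $48\kappa^2-19.6\kappa+2.1>0$. The discriminant is negative, so Lemma 5.2 applies for every $c\ge1/2$. The Gaussian logarithmic Sobolev inequality $KL\le I/2$ completes this case.

*Finite Stein discrepancy.* For regular $\nu$ we have $E\tau=1$ and $\partial^*(\tau-1)=\psi$. The choice $g_1=\tau-1$, $g_2=0$ gives $\mathcal F(\kappa)\le\kappa\Delta^2(\nu)<c\kappa/2$.

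For general $\nu$, let $\nu_t$ be the law of $x_t=e^{-t}x+\sqrt{1-e^{-2t}}\,\xi$, with $\xi$ an independent standard normal variable. Let $X_t$ be the corresponding matrix. Stein's identity for $x\min(x^2,K)$ gives $Ex^4\le9E\tau^2$. The score of $\nu_t$ is a multiple of $E[\xi\mid x_t]$. Hence $\nu_t$ is regular for $t>0$.

The Stein kernel of $\nu_t$ is $1+e^{-2t}E[\tau(x)-1\mid x_t]$, so $\Delta(\nu_t)\le\Delta(\nu)$. Thus $I(OX_t)=o(n^2)$ for each $t>0$. De Bruijn's identity and the convexity of Fisher information give
$$KL(OX\,\|\,G)=\int_0^\infty I(OX_t)\,dt,\qquad I(OX_t)\le np\,I(\nu_t).$$
Since $\int_0^\infty I(\nu_t)\,dt=KL(\nu\,\|\,N(0,1))<\infty$, dominated convergence proves Theorem 2.2. $\square$

### Proof of Theorem 2.1

Proposition 2.1, applied along subsequences, gives the upper bound. Write $r=r_\nu^-(c,R)$ and fix $a>0$ with $ac<R$. We shall prove that
$$\frac r{1+r}\ge\frac{ca}{1+a}.\tag{5.5}$$
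Letting $a\uparrow R/c$ then gives $r\ge\ell(c,R)$. Our use of nearly invariant priors on the triangular group follows the Hunt–Stein argument, as in James and Stein (1961).

*Step 1: the prior.* Fix a small $\epsilon>0$ and put $N=n+1$, $m=\lfloor\epsilon n\rfloor$ and $d=p-m$. Define
$$v_j=a\frac{d-j}{N-j},\qquad\sigma_j^2=v_{j-1}-v_j=\frac{a(N-d)}{(N-j)(N-j+1)} .$$
Then $\sigma_j^2\asymp1/n$ uniformly in $j$ and $\epsilon$, and
$$(N-j+1)\sigma_j^2+v_j=a,\qquad 1\le j\le d.\tag{5.6}$$

Draw three independent matrices:

- a Haar orthogonal matrix $O$;
- a $d\times m$ matrix $\Theta$ with independent rows $\theta_j\sim N(0,\sigma_j^2I_m)$;
- a unit lower triangular $d\times d$ matrix $\Lambda$ with independent entries $\Lambda_{ij}\sim N(0,s_n^{2(i-j)})$ for $i>j$, where $s_n$ is chosen in Step 3.

Let the first $p-1$ rows of $B$ form a basis of $\mathbf 1^\perp$, and let its last row be $b'$. Take $\mu=0$ and
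$$A=B^{-1}\begin{pmatrix}\Lambda&0\\\Theta'&I_m\end{pmatrix}O .$$
Generate $N$ observations, and split $Z=OX$ into its first $d$ rows $Z_1$ and its last $m$ rows $Z_2$. Then $BY$ consists of $\Lambda Z_1$ and $\Theta'Z_1+Z_2$.

The portfolio returns at time $t$ are exactly the linear combinations of $Z_{1t},\dots,Z_{pt}$ with last coefficient one. Hence $Z_{pt}$ is the GMV return. It has variance one, and its covariance with every portfolio return is one. Moreover, $R_b$ is the squared length of the last column of $\Theta$. It tends to $a(c-\epsilon)<R$ in probability.

*Step 2: a portfolio rule estimates $Z_2$.* Fix $K$. Along a subsequence there are rules whose maximal truncated risk is at most $r+o(1)$. The same bound holds for their prior risk.

Apply such a rule to all observations except the $t$-th, which we denote by $y_t$, and call the result $\hat w$. Given the parameters and the other observations,
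$$E\Big(\frac{\hat w'y_t}{1+r}-Z_{pt}\Big)^2=\frac{r^2+L(\hat w)}{(1+r)^2}.$$
Clip this estimator of $Z_{pt}$ at $\pm K^{1/4}$. The event $L(\hat w)>K$ has probability $O(1/K)$, and $EZ_{pt}^4\le C$. The clipped estimator therefore has mean squared error at most $r/(1+r)+CK^{-1/4}+o(1)$.

The last $m$ rows are exchangeable under the prior. So every entry of $Z_2$ has a bounded estimator with this error.

*Step 3: removing $\Lambda$.* Write $Z_1=TQ$, where $T$ is lower triangular with positive diagonal part $D$ and $QQ'=I_d$. Put
$$\Xi=QZ_2',\qquad V=T'\Theta,\qquad\mathcal O=\big(D,\ Q,\ Z_2(I-Q'Q),\ V+\Xi\big).$$
The data are a function of $\mathcal O$ and $\Lambda TD^{-1}$.

For fixed $T$, consider the affine map $\Lambda\mapsto\Lambda TD^{-1}$ in the standard normal coordinates $\Lambda_{ij}/s_n^{i-j}$. It tends to the identity as $s_n\to\infty$. We can thus choose $s_n$ so large that replacing $\Lambda TD^{-1}$ by $\Lambda$ changes its joint law with $(Z,\Theta)$ by $o(1)$ in total variation.

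Multiplication by $Q$ does not increase the Frobenius norm. Step 2 therefore yields an estimator $\hat\Xi$, based on $\mathcal O$ and independent randomness, with
$$E|\hat\Xi-\Xi|^2\le mN\Big(\frac r{1+r}+CK^{-1/4}+o(1)\Big).\tag{5.7}$$

*Step 4: a lower bound for estimating $\Xi$.* Let $P_0$ be the law of the same construction with $Z$ standard normal. For any event $\mathcal B$,
$$P(\mathcal B)\le\frac{KL(P\|P_0)+\log2}{\log(1/P_0(\mathcal B))}.$$
By Theorem 2.2, for each fixed $\delta>0$,
$$P_0(\mathcal B)\le e^{-\delta n^2}\quad\text{implies}\quad P(\mathcal B)\to0.\tag{5.8}$$

Under $P_0$, the variables $T_{jj}^2\sim\chi^2_{N-j+1}$, the standard normal entries $T_{ij}$ with $i>j$, the standard normal matrix $\Xi$, and the pair $(Q,Z_2(I-Q'Q))$ are independent.

Put $a_j=T_{jj}^2\sigma_j^2+v_j$. For a small $\eta>0$, let $\mathcal H$ be the event on which

1. $a_j\ge a_0$ for all $j$;
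2. $a_j\ge a-\eta$ for at least $(1-\eta)d$ indices $j$;
3. $\|\sum_{i>j}\theta_i\theta_i'-v_jI_m\|\le\eta$ for all $j$.

Each $T_{jj}$ is at least the smallest singular value of $X$. By (F1), property 1 holds with probability tending to one for some $a_0=a_0(a,c)>0$. Property 2 does so by (5.6), the chi-square tail bound and (5.8). Property 3 does so if $\epsilon$ is small in terms of $\eta$, since each of these Gaussian covariance deviations is $O(\sqrt\epsilon)$ with exponentially high probability. Thus $P(\mathcal H)\to1$.

Work under $P_0$, conditionally on the first three components of $\mathcal O$. Generate the rows
$$V_j=T_{jj}\theta_j+\sum_{i>j}T_{ij}\theta_i$$
in the order $j=d,\dots,1$. Given the $\theta_i$ and the columns of $T$ with index above $j$, the row $V_j$ is centered normal with covariance $T_{jj}^2\sigma_j^2I+\sum_{i>j}\theta_i\theta_i'$.

Let $\eta<a_0/2$. When properties 1 and 3 hold at $j$, the conditional density of $V_j$ is at most $e^{2\eta m/a_0}$ times that of $N(0,(a_j+\eta)I)$. Integrate successively over $V_1,\dots,V_d$. On $\mathcal H$, this replaces the $V_j$ by independent vectors with these normal laws, at the cost of a factor $e^{2\eta md/a_0}$.

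In that model the entries of $\Xi$ are conditionally independent and normal given $V+\Xi$. By property 2, at least $(1-\eta)md$ of them have conditional variance at least $a/(1+a)$. Anderson's inequality and the bound $P(\chi^2_k\le(1-\zeta)k)\le e^{-\zeta^2k/4}$, with $\zeta=\eta^{1/4}$, give
$$P_0\Big(\mathcal H,\ |\hat\Xi-\Xi|^2\le(1-\eta^{1/4})(1-\eta)\frac{a\,md}{1+a}\Big)\le\exp\Big\{md\Big(\frac{2\eta}{a_0}-\frac{\sqrt\eta(1-\eta)}4\Big)\Big\}.$$
For small $\eta$ the exponent is negative and of order $n^2$. By (5.8) and (5.7),
$$\frac r{1+r}+CK^{-1/4}\ge(1-\eta^{1/4})(1-\eta)\frac{(c-\epsilon)a}{1+a}.$$
Let $K\to\infty$, then $\epsilon\to0$, then $\eta\to0$. This proves (5.5). $\square$

### Proof of Theorem 2.3

We first show that finding many visibly non-normal linear combinations of the returns suffices for an improvement. We then construct such combinations under (a) and under (b).

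Let $h$ be odd, with $h$ and $h'$ bounded and $h'$ Lipschitz. For a $p\times p$ matrix $U$ with rows $u_i'$, define
$$\mathcal D(U)=\frac1p\sum_{i=1}^pE_x\big[u_i'x\,h(u_i'x)-|u_i|^2h'(u_i'x)\big],\qquad x\sim\nu^{\otimes p}.$$
This quantity vanishes for normal $\nu$.

**Lemma 5.3.** *Let $J$ be a fixed set of time points with $|J|/n\to\gamma>0$. Let $\hat U$ be a $p\times p$ matrix computed from the observations outside $J$, such that $\hat U(\mu\mathbf 1'+AY)=\hat U(Y)A^{-1}$ for all $\mu$ and all invertible $A$. Suppose that $U=\hat U(X)$ satisfies*
$$P(\|U\|\le C)\to1,\qquad\liminf E[\mathcal D(U);\ \|U\|\le C]>0 .$$
*Then the conclusion of Theorem 2.3 holds.*

**Proof.** Let $\hat\beta_i$ be the mean of the $i$-th row of $h'(\hat U\tilde Y_J)$. Put
$$H=h(\hat U\tilde Y_J)-\operatorname{diag}(\hat\beta)\hat U\tilde Y_J ,$$
where $h$ and $h'$ act entrywise, and add zero columns outside $J$. Let $V$ be $H'H/n$ with its eigenvalues capped at a constant $\Lambda$. The matrix $V$ is unchanged by invertible affine transformations of the returns. For a constant $\theta>0$, define
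$$\tilde w=\hat w_{Sh}+\theta\hat\alpha\,\frac{G\mathbf 1-(\mathbf 1'G\mathbf 1)\hat w_S}{\mathbf 1'S^{-1}\mathbf 1},\qquad G=\frac1nS^{-1}\tilde YV\tilde Y'S^{-1}.$$

*Step 1: expansion of the loss.* We use the notation of the proof of Proposition 2.1. The matrix $G_0=W^{-1}\tilde XV\tilde X'W^{-1}/n$ has norm at most $\Lambda/\lambda_0$ on $\mathcal E$. Put $\alpha=\alpha(R)$ and $\rho_n=(1-\alpha(R_b))\rho$. By (5.2),
$$L(\tilde w)\le\ell(c,R)+2\theta\alpha^2u'\big((1-c)^2W^{-1}-I\big)G_0u+2\theta\alpha(1-c)\rho_n'G_0u+C_\Lambda\theta^2\alpha^2+o_P(1).$$

Invariance under signed permutations makes $E[G_0;\mathcal E]$ and $E[W^{-1}G_0;\mathcal E]$ multiples of the identity. Since $\rho_n\perp u$,
$$E\min\{L(\tilde w),K\}\le\ell(c,R)+\frac{2\theta\alpha^2}pE\operatorname{tr}\big(V\varphi(\tilde X'\tilde X/n)\big)+C_\Lambda\theta^2\alpha^2+o(1).$$
Here $\varphi(\lambda)=(1-c)^2\lambda^{-2}-\lambda^{-1}$ for $\lambda\ge\lambda_0$, and $\varphi$ is linear on $[0,\lambda_0]$ with $\varphi(0)=0$. Note that
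$$\int\varphi\,d\underline F_c=0,\qquad\int\lambda\varphi\,d\underline F_c=-c^2.\tag{5.9}$$

It now suffices to find $\Lambda$ with
$$\limsup\frac1nE\operatorname{tr}\big(V\varphi(\tilde X'\tilde X/n)\big)<0.\tag{5.10}$$
A small $\theta$ then gives the risk bound. The statement about $r_\nu^+$ follows, because $c\alpha/(1-c)-\delta\alpha^2$ is increasing on $[0,1]$ for small $\delta$. In proving (5.10) we may set $U=0$ when $\|U\|>C$.

*Step 2: bounded entries.* Condition on $U$, let $x^\circ$ be an independent truncated column, and put
$$\beta_i=Eh'(u_i'x^\circ),\qquad\eta(x)=h(Ux)-\operatorname{diag}(\beta)Ux,\qquad B=E[\eta(x^\circ)x^{\circ\prime}].$$
Let $H^\circ$ have the columns $\eta(x_t^\circ)$ for $t\in J$ and zeros elsewhere. Put $V^\circ=H^{\circ\prime}H^\circ/n$.

Taylor expansion in the $j$-th coordinate gives $|B_{ij}|\le C_TU_{ij}^2$. Hence
$$\sum_{j,k}|(B'B)_{jk}|\le C_Tp.\tag{5.11}$$
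Also $\operatorname{tr}(BU')/p=\mathcal D(U)+O(e_T)$. By the Cauchy–Schwarz inequality, there is $\delta_0>0$ with $\liminf E|B|^2/p\ge\delta_0$ for all large $T$.

For a unit vector $\xi$, the function $f(x)=\xi'\eta(x)$ has a bounded gradient. Resampling the $j$-th coordinate of $x^\circ$ changes it by at most $C_T(|\partial_jf|+\sum_i|\xi_i|U_{ij}^2)$. The matrix $(U_{ij}^2)$ has bounded row and column sums, and hence bounded norm. The Efron–Stein inequality therefore bounds $\|\operatorname{Cov}\eta(x^\circ)\|$. As $\eta$ is odd, it has mean zero, and so
$$E(V^\circ_{st})^2\le C_T/n\quad(s\ne t),\qquad V^\circ_{tt}\le C_T.\tag{5.12}$$

Let $\Phi=\pi(X^{\circ\prime}X^\circ/n)$ for a polynomial $\pi$. For $s\ne t$, let $W_{st}$ be $X^\circ X^{\circ\prime}/n$ with the columns $s$ and $t$ omitted. Then $\Phi_{st}$ is a finite sum of products of forms $x_a^{\circ\prime}W_{st}^lx_b^\circ/n$ with $a,b\in\{s,t\}$.

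Each product contains an odd number of forms with $a\neq b$. These forms are $O(n^{-1/2})$ in every $L^k$, while those with $a=b$ converge to constants in every $L^k$. Thus, for a nonrandom polynomial $q$,
$$\Phi_{st}=x_s^{\circ\prime}q(W_{st})x^\circ_t/n+o_{L^2}(n^{-1/2}).$$
For $s,t\in J$, these two columns are independent of $(U,W_{st})$. By (5.12), (5.11) and (F2),
$$E[V^\circ_{st}\Phi_{st}]=n^{-2}E\operatorname{tr}\big(B'Bq(W_{st})\big)+o(1/n)=n^{-2}E|B|^2\int q\,dF_c+o(1/n).$$

The same calculation with $X^{\circ\prime}X^\circ/n$ in place of $V^\circ$ identifies $c\int q\,dF_c=\int(\lambda-c)\pi\,d\underline F_c$. Adding the diagonal terms, we obtain
$$\frac1nE\operatorname{tr}(V^\circ\Phi)=\gamma^2\frac{E|B|^2}p\int(\lambda-c)\pi\,d\underline F_c+\frac{E\operatorname{tr}V^\circ}n\int\pi\,d\underline F_c+o(1).$$
Approximate $\varphi$ uniformly by polynomials on $[0,5]$ and use (5.9). For all large $T$, this gives
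$$\limsup\frac1nE\operatorname{tr}\big(V^\circ\varphi(X^{\circ\prime}X^\circ/n)\big)\le-c^2\gamma^2\delta_0.\tag{5.13}$$

*Step 3: removing the truncation.* The Lipschitz property of $h'$, (5.1) and the law of large numbers give $E|\hat\beta-\beta|^2\le(Ce_T^2+o(1))p$. Together with (5.1) and (F2), this implies
$$E|H-H^\circ|^2\le(Ce_T^2+o(1))n^2,$$
with $C$ independent of $T$. The expected trace norm of $H'H/n-V^\circ$ is therefore at most $(Ce_T+o(1))n$.

Moreover, since $H'H\preceq2(H-H^\circ)'(H-H^\circ)+2H^{\circ\prime}H^\circ$,
$$\operatorname{tr}(H'H/n-V)\le2|H-H^\circ|^2/n+|V^\circ|^2/\Lambda .$$
By (5.12), the quantity $\omega(\Lambda)=\limsup E\operatorname{tr}(H'H/n-V)/n$ tends to zero as $\Lambda\to\infty$.

In (5.10), first replace $\tilde X$ by $X^\circ$ using (F3). Then replace $V$ by $H'H/n$, and finally by $V^\circ$. The total asymptotic error is at most $C(\Lambda e_T+\omega(\Lambda)+e_T)$. Choosing $\Lambda$ and then $T$ large, we deduce (5.10) from (5.13). $\square$

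In both remaining constructions we choose an even Lipschitz function $\chi$ with mean zero under $N(0,1)$, and take
$$h(z)=e^{z^2/2}\int_z^\infty\chi(y)e^{-y^2/2}dy .$$
This function is odd and solves $zh-h'=\chi$. The functions $h$, $h'$ and $h''$ are bounded by twice the Lipschitz constant of $\chi$ (Chen, Goldstein and Shao (2011), Lemma 2.4). We put $\hat U=0$ when the sample covariance matrix used to construct it is singular.

**Case (a).** By Kantorovich duality and symmetry, we can take $\chi$ to be 1-Lipschitz with $E\chi(x)\ge d_W(\nu)/2$. Let $\tilde Y_1$ be the centered matrix of the first $n_1=\lfloor n/2\rfloor$ observations, and let $J$ contain the remaining time points.

We use projection pursuit. Among the $p\times n_1$ matrices $Z$ with $ZZ'=n_1I$ and the same row space as $\tilde Y_1$, choose one that maximizes the average of $\chi(Z_{it})$. Make the choice a measurable function of that row space. Define $\hat U$ by $Z=\hat U\tilde Y_1$. It has the required equivariance.

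Let $W_1=\tilde X_1\tilde X_1'/n_1$. Then $U'U=W_1^{-1}$. For small $c$, the first paragraph of the proof of Proposition 2.1 shows that $\|U\|\le2$ with probability tending to one. By (F1) and $\operatorname{tr}W_1/p\to1$,
$$\frac1p\sum_i\big||u_i|^2-1\big|\le C\sqrt c+o_P(1),\qquad\frac1p\operatorname{tr}(I-W_1^{1/2})^2\le2c+o_P(1).$$
Comparison with the candidate $W_1^{-1/2}\tilde X_1$ shows that the maximal average is at least $d_W(\nu)/2-\sqrt{2c}-o_P(1)$.

Symmetrization and the contraction inequality give
$$E\sup_{|u|\le2}\Big|\frac1{n_1}\sum_{t\le n_1}\chi(u'x_t)-E\chi(u'x)\Big|\le C\sqrt{p/n_1}.$$
Centering changes the average over $i$ by at most $\|U\||\bar x_1|/\sqrt p=o_P(1)$, where $\bar x_1$ is the mean of the first $n_1$ columns. Hence
$$\liminf E[\mathcal D(U);\ \|U\|\le2]\ge d_W(\nu)/2-C\sqrt c$$
with an absolute constant $C$. If $C_0$ is large enough, Lemma 5.3 applies.

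**Case (b).** Split the observations into three consecutive groups. The first has size $n_1=\lfloor(1+c)n/2\rfloor$, the second has size $n_2=\lfloor(1-c)n/4\rfloor$, and the third is $J$. Since $\lim p/n_1<1$, there is $\lambda_1=\lambda_1(c)>0$ such that $\tilde X_1\tilde X_1'\succeq\lambda_1n_1I$ with probability tending to one. We work on this event.

Fix a large $M$ and put $\epsilon=\nu(|x|>M)$. Let $\mathcal V$ be the set of $v\in\{0,\pm1\}^{n_1}$ with at most $2\epsilon n_1$ nonzero entries. Then $\log|\mathcal V|\le Cn\epsilon\log(1/\epsilon)$. For $v\in\mathcal V$, define
$$\hat u(v)=\sqrt{\frac{\lambda_1}{2\epsilon}}\,(\tilde Y_1\tilde Y_1')^{-1}\tilde Y_1v,\qquad u(v)=A'\hat u(v).$$
The normalization ensures that $|u(v)|\le1$.

Let $\chi_0$ be smooth, even and nondecreasing in $|z|$, equal to zero for $|z|\le\log M-1$ and to one for $|z|\ge\log M$. Let $\pi_0$ be its mean under $N(0,1)$, and put $\chi=\chi_0-\pi_0$. Let $\hat\pi(v)$ be the average of $\chi_0(\hat u(v)'(y_t-\bar y_1))$ over the second group, where $\bar y_1$ is the mean of the first. Let $\pi(v)$ be its conditional expectation given the first group.

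Consider the $p\times n_1$ matrices with rows $v_i\in\mathcal V$ and operator norm at most $3\sqrt{n_1}$. Choose one that maximizes $\sum_i\hat\pi(v_i)$, breaking ties by a fixed ordering. Let $\hat U$ have the rows $\hat u(v_i)'$. This matrix is equivariant, and $\|U\|^2\le9/(2\epsilon)$.

We compare the maximizer with the unobserved matrix
$$v^*_{it}=\operatorname{sign}(X_{it})1_{\{|X_{it}|>M\}},$$
which is feasible with probability tending to one. Let $X_i$ be the $i$-th row of the first group, written as a column. Let $Q_i$ project onto the orthogonal complement of $\mathbf 1$ and the other rows. By the partial regression formula,
$$u(v_i^*)_i=\sqrt{\frac{\lambda_1}{2\epsilon}}\ \frac{X_i'Q_iv_i^*}{X_i'Q_iX_i}.$$

The projection $Q_i$ is independent of $X_i$ and has rank at least $n_1-p$. In both forms, the off-diagonal part has variance $O(n)$ and the diagonal part obeys the weighted law of large numbers. The ratio therefore tends in probability to $E|x|1_{\{|x|>M\}}\ge M\epsilon$. Thus all but $o_P(p)$ indices satisfy
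$$u(v_i^*)_i\ge t_M:=M\sqrt{\lambda_1\epsilon}/2 .$$
For these indices, symmetry gives
$$E_x\chi_0(u(v_i^*)'x)\ge q:=\tfrac12\,\nu\big(t_M|x|>\log M\big)=M^{-k(k-2)/2+o(1)} .$$

Here the condition $k<4$ enters: it gives $k(k-2)/2<k$, so that $\epsilon\log(1/\epsilon)=o(q)$ as $M\to\infty$. Clearly $\pi_0=o(q)$ as well.

By Bernstein's inequality and a union bound, with probability tending to one,
$$|\hat\pi(v)-\pi(v)|\le\pi(v)/2+C\epsilon\log(1/\epsilon)\qquad\text{for all }v\in\mathcal V,$$
where $C$ depends only on $c$. As in case (a), centering has a negligible effect on averages over the rows of a feasible matrix. For a sufficiently large fixed $M$, the maximizer therefore satisfies
$$\frac1p\sum_iE_x\chi_0(u_i'x)\ge q/4$$
with probability tending to one.

Finally, the monotonicity of $\chi$ on $[0,\infty)$ and the Mills ratio bound give $zh(z)\ge\max\{\chi(z),0\}/2$. For $0\le\sigma\le1$ it follows that
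$$zh-\sigma^2h'=\sigma^2\chi+(1-\sigma^2)zh\ge\chi_0/2-\pi_0 .$$
Hence $\mathcal D(U)\ge q/8-\pi_0>0$ with probability tending to one. Lemma 5.3 completes the proof of Theorem 2.3. $\square$
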